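# Explaining Decisions of Tree Ensembles: a Parameterized Dichotomy for Minor-Closed Classes of Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordyniak, Paesani, Rychlicki and Szeider showed that explaining a majority ensemble of decision trees is fixed-parameter tractable in the number of trees plus the number of minority-class leaves per tree. We determine how far the second parameter can be weakened, for binary features and two classes and assuming FPT ≠ W[1]. The *shape* of a tree is its underlying unordered tree together with its leaf labels. For every class of shapes closed under replacing a subtree by one of its branches, we decide which explanation problems are fixed-parameter tractable in the ensemble size. The classification covers all eight of their problems, for ordered and unordered ensembles, with or without the explanation size as a further parameter. Three measures of shapes govern all cases. It follows that a common feature order can make minimum local explanations tractable, and that small contrastive explanations can be harder to find than small abductive ones.

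## 1 Introduction

A decision made by a handful of trees looks as if it should be easy to justify. Yet merely recognising a sufficient reason for it is co-W[1]-hard in the number of trees [1, 4]. An efficient algorithm therefore has to use something about the trees themselves. What must it assume?

Ordyniak, Paesani, Rychlicki and Szeider [1] give one sufficient condition. If every tree has few leaves of one of the two classes, all their explanation problems are fixed-parameter tractable in the ensemble size [1, Corollary 7]. Their hardness results for this parameter allow trees of unrestricted shape. Between these cases lie simple models, such as decision lists that test one literal per rule. This paper locates the boundary.

### Our Approach

We restrict the shapes of the trees and let features be placed on the nodes freely. We require only that the permitted shapes be closed under the simplification that occurs when a feature is fixed. We call such classes *minor-closed*. Any bound on size, depth, rank or the number of minority leaves defines one. We classify all minor-closed classes, so our lower bounds apply to every parameter of this kind.

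### Technical Contributions

We introduce three successively more general parameters: the *zigzag number*, the *cherry number* and the *comb number*. Each is bounded whenever the number of minority leaves is. For a minor-closed class, with the ensemble size as parameter and assuming FPT ≠ W[1], we prove the following.

- Subset-minimal explanations and minimum global explanations are fixed-parameter tractable exactly when the comb number is bounded. The same holds for minimum local abductive explanations if their size is also a parameter.
- The remaining problems about minimum local explanations are fixed-parameter tractable exactly when the zigzag number is bounded. For ordered ensembles, the cherry number takes its place.

The main tool is a representation theorem. For $s$ trees of comb number at most $d\ge1$, a set of at most $2^{4sd+k}$ leaf combinations refutes every incorrect abductive explanation of size at most $k$, however large the trees are. An exchange argument then recovers a minimum global explanation, whose size may be unbounded, from intersections of these combinations.

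For the lower bounds, we show that a minor-closed class with an unbounded measure contains a canonical family of shapes, and we prove hardness on each family.

### Broader Impact

Barceló et al. [3] proposed comparing models by the complexity of explaining them, and proved minimum local abductive explanations NP-hard for a single tree. Izza and Marques-Silva [5] proved hardness for forests with arbitrarily many trees, and such hardness persists for trees of constant size [1, 4, 6]. The closest work on the number of trees as a parameter is [1], its conference version [2], and Bassan et al. [4]. To our knowledge, no classification by shape was known.

The classification shows two effects that the parameters of [1] cannot detect. There, ordered and unordered tree ensembles have identical complexity, and local contrastive explanations are tractable whenever local abductive ones are. Unless FPT = W[1], both patterns fail for ensembles of one-literal decision lists.

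Sections 2 and 3 give the definitions, and Section 4 states the classification. Sections 5 and 6 prove its algorithmic and hardness halves. Section 7 concludes.

## 2 Preliminaries

### 2.1 Parameterized Complexity

We use the standard notions of [14]. In **Multicoloured Clique** (MCC), we are given a graph partitioned into $k\ge2$ independent sets $V_1,\dots,V_k$ and ask for a $k$-clique. MCC is W[1]-hard in $k$. The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, 3-SAT with $m$ clauses cannot be solved in time $2^{\delta m}m^{O(1)}$ [15].

We use two further known facts.

- **Universal sets** [9]. For $n$ binary features and any $q$, one can construct in time $2^{O(q)}n^{O(1)}$ a set of assignments such that every assignment to at most $q$ features extends to one of them.
- **Subdivision** [13]. Subdividing an edge twice increases the vertex cover number of a graph by exactly one.

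### 2.2 Examples and Models

Let $F$ be a finite set of binary features. A *literal* is a condition $(f=0)$ or $(f=1)$, and $\bar p$ is the complement of the literal $p$. A *partial example* is a consistent set of literals, that is, one with no complementary pair. An *example* is a partial example that assigns all of $F$. The all-zero example is $e_0$. Two partial examples *conflict* if their union is inconsistent.

A model $M$ gives each example a class in $\{0,1\}$. Examples of class 1 are *positive*. A partial example *forces* $c$ if every example containing it has class $c$.

### 2.3 Decision Trees

A decision tree (DT) is a rooted tree whose leaves are labelled 0 or 1 and whose inner nodes each test a feature and have two children. We assume that no path tests a feature twice. For a leaf $\ell$, let $\alpha(\ell)$ be the set of literals on the path to $\ell$. The *restriction* $T|\tau$ replaces each test of a feature assigned by $\tau$ with the corresponding branch.

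A node is *mixed* if both labels occur below it. A DT is *reduced* if all its inner nodes are mixed. Replacing every single-label subtree by one of its leaves reduces a DT without changing its function.

### 2.4 Ensembles

An ensemble $\mathcal E=(T_1,\dots,T_s)$ outputs 1 if more than half of its trees do, and 0 otherwise. It is *ordered* if all paths of all trees respect one common order of $F$. We write $N$ for the input size.

All our lower bounds use an odd number of trees. Our algorithms only use that the class is an efficiently computable function of the $s$ votes.

## 3 Considered Problems and Parameters

We study the four types of explanation considered in [1].

- A *local abductive explanation* (lAXp) for $e$ is a set $A\subseteq F$ such that $e$ restricted to $A$ forces $M(e)$.
- A *local contrastive explanation* (lCXp) for $e$ is a set $A\subseteq F$ such that $e$ restricted to $F\setminus A$ does not force $M(e)$.
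- A *global abductive explanation* (gAXp) for $c$ is a partial example forcing $c$.
- A *global contrastive explanation* (gCXp) for $c$ is a partial example forcing $1-c$.

For each type $\mathcal P$, the problem $\mathcal P_\subseteq$ asks for a subset-minimal explanation, or a report that none exists. The problem $\mathcal P_\Vert$ asks whether an explanation of size at most $k$ exists. The parameters *ens_size* and *xp_size* are $s$ and $k$. The two global types differ only in the name of the class, so our proofs treat gAXp alone.

**Shapes.** The *shape* of a DT keeps the rooted tree and the leaf labels. It forgets the features and which child is the 0-child. A shape $S'$ is a *minor* of $S$, written $S'\preceq S$, if it arises by repeatedly replacing the subtree at a node by the subtree at one of its children. Restricting or reducing a DT produces a minor. For a class $\mathcal C$ of shapes, a *$\mathcal C$-ensemble* is one whose trees all have shapes in $\mathcal C$.

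Put $[S]=S$, and let $[S_1,\dots,S_n]$ be the shape whose root has the branches $S_1$ and $[S_2,\dots,S_n]$. Passing to a non-empty subsequence, or replacing entries by minors, gives a minor. If every entry is a leaf, the shape is a *caterpillar*. Caterpillar DTs correspond to decision lists with at most one literal per rule. We need the following shapes, where $c\in\{0,1\}$:

$$
\begin{aligned}
Z_n&=[0,1,0,1,\dots] &&\text{with $n$ entries},\\
Y_n&=[[0,1],\dots,[0,1]] &&\text{with $n$ entries},\\
B^c_n&=[1-c,\dots,1-c,c] &&\text{with $n+1$ entries},\\
K^c_n&=[B^c_n,\dots,B^c_n] &&\text{with $n$ entries}.
\end{aligned}
$$

For instance, $B^1_n$ is the shape of a DT that checks a conjunction of $n$ literals.

**Three measures.** The *height* of a node is the largest number of nodes on a downward path of mixed nodes starting there, or 0 if the node is not mixed. In a reduced tree this is the usual height. An *antichain* is a set of nodes none of which is an ancestor of another.

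- The **zigzag number** $\mathrm{zz}(S)$ is the largest $n$ with $Z_n\preceq S$, or 0 if there is none.
- The **cherry number** $\mathrm{ch}(S)$ is the largest size of an antichain of mixed nodes.
- The **comb number** $\mathrm{cb}(S)$ is the largest $d$ for which there is an antichain of $d$ nodes, each of height at least $d$.

For an ensemble we take the maximum over its trees. A minor inherits the ancestor relation, and its mixed nodes were mixed before. Hence none of the measures increases under minors.

**Lemma 1.** *Let $S$ be a shape and $n\ge1$.*

1. *If $\mathrm{ch}(S)\ge2^{n-1}$, then $Y_n\preceq S$.*
2. *If $\mathrm{cb}(S)\ge2^n$, then $K^0_n\preceq S$ or $K^1_n\preceq S$.*

*Proof.* Write $S_u$ for the subtree at $u$. We first show that every antichain $X$ with $|X|\ge2^{n-1}$ contains nodes $u_1,\dots,u_n$ with $[S_{u_1},\dots,S_{u_n}]\preceq S$.

For $n=1$ this holds because every subtree is a minor. For $n>1$, pass to the lowest common ancestor of $X$. Both its branches meet $X$, and one contains at least $2^{n-2}$ nodes of $X$. Apply induction to that branch, and replace the other by $S_{u_1}$ for some $u_1\in X$ inside it.

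Statement 1 follows, because $[0,1]\preceq S_u$ whenever $u$ is mixed.

For statement 2, take an antichain of $2^n$ nodes of height at least $2^n\ge2n$. For each of its nodes $u$ we can write $S_u=[S_1,\dots,S_{2n}]$, where $S_{2n}$ has a mixed root. Replace each of $S_1,\dots,S_{2n-1}$ by one of its leaves. Some $n$ of these leaves share a label, say $1-c$. Keep those, and replace $S_{2n}$ by a $c$-leaf. This shows $B^c_n\preceq S_u$. At least $2^{n-1}$ of the nodes yield the same $c$, and the first claim applies to them. ∎

Let $\mathrm{MNL}(S)$ be the number of leaves with the rarer label, the parameter used in [1]. Since $Z_n\preceq Y_n$, Lemma 1 and the definitions give

$$
\mathrm{cb}\le \mathrm{ch}<2^{\mathrm{zz}},\qquad \mathrm{zz}\le2\,\mathrm{MNL}+1. \tag{1}
$$

No bound holds in the opposite directions. We have $\mathrm{cb}(Y_n)=1$ but $\mathrm{ch}(Y_n)=n$, and $\mathrm{ch}(Z_n)\le1$ but $\mathrm{zz}(Z_n)=n$. The reduced shapes $[0,\dots,0,1,\dots,1,0]$ have zigzag number at most 4 and unbounded MNL.

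## 4 Overview of Results

Table 1 assigns a measure to each problem. In every row, *ens_size* is a parameter.

| Problem | *xp_size* a parameter? | All ensembles | Ordered ensembles | Theorems |
|---|---|---|---|---|
| $\mathcal P_\subseteq$, all four types | not applicable | cb | cb | 8, 15 |
| $\mathrm{gAXp}_\Vert$, $\mathrm{gCXp}_\Vert$ | either | cb | cb | 11, 15 |
| $\mathrm{lAXp}_\Vert$ | yes | cb | cb | 9, 15 |
| $\mathrm{lAXp}_\Vert$ | no | zz | ch | 13, 17, 19 |
| $\mathrm{lCXp}_\Vert$ | either | zz | ch | 13, 17, 19 |

*Table 1: The measure that governs each problem.*

**Theorem 2.** *Consider a problem and its measure in Table 1.*

1. *The problem is fixed-parameter tractable when the measure is added to its parameters.*
2. *If the measure is unbounded on a minor-closed class $\mathcal C$, then the problem is W[1]-hard or co-W[1]-hard on $\mathcal C$-ensembles (ordered ones, for the ordered column).*

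The theorem follows from the results in the last column. For the search problems $\mathcal P_\subseteq$, hardness means that the answer to a hard decision problem can be read off from any solution. By Section 2.4, the same classification holds for weighted majority voting, a setting raised in the conclusion of [1].

**Corollary 3.** *Assume FPT ≠ W[1]. Let $\pi$ map shapes to natural numbers and not increase under minors. If a problem in Table 1 becomes fixed-parameter tractable when the largest value of $\pi$ in the ensemble is added to its parameters, then its measure is bounded by a function of $\pi$.*

*Proof.* Apply Theorem 2 to each minor-closed class $\{S:\pi(S)\le j\}$. ∎

So each measure is the most general parameter of this kind for its problems.

Caterpillars form a minor-closed class with $\mathrm{cb}\le\mathrm{ch}\le1$ and unbounded zigzag number. Theorems 2 and 19 therefore give the two separations announced in the introduction.

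**Corollary 4.** *For ensembles of decision lists with at most one literal per rule:*

1. *$\mathrm{lAXp}_\Vert$ is NP-hard for five lists, but is fixed-parameter tractable in ens_size if the lists share a feature order.*
2. *Parameterized by ens_size + xp_size, $\mathrm{lAXp}_\Vert$ is fixed-parameter tractable, whereas $\mathrm{lCXp}_\Vert$ is W[1]-hard.*

For decision lists, the last statement also strengthens [1, Theorem 32], whose proof uses terms of size two.

## 5 Algorithmic Results

Throughout this section, all trees are first reduced.

### 5.1 A Representation Theorem

Fix an ensemble of $s$ trees of comb number at most $d$, where $d\ge1$, and put $r=2sd$. We begin by splitting each root-to-leaf path into a long part that belongs to a nested family and a short remainder.

**Lemma 5.** *Let $T$ be a reduced DT of comb number at most $d$.*

1. *In polynomial time, we can split each $\alpha(\ell)$ into a head $H(\ell)$ and a tail $t(\ell)$ with $|t(\ell)|\le2d$, and partition the leaves into at most $2d$ totally ordered groups. Within a group, all leaves have the same label, and $\ell\le\ell'$ implies $H(\ell)\subseteq H(\ell')$.*
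2. *Every partial example can be extended by at most $2d$ literals to a partial example that contains $\alpha(\ell)$ for some leaf $\ell$.*

*Proof.* Call a node *tall* if it is the root or has height greater than $d$. The tall nodes form a subtree containing the root. At most $d$ of them have no tall child, since otherwise the comb number would exceed $d$. Hence at most $d$ paths from the root cover the tall nodes, and at most $d-1$ nodes have two tall children.

For statement 1, cut the path to $\ell$ at its last tall node. The literals before the cut form $H(\ell)$. The remaining literals, at most $d+1\le2d$ of them, form $t(\ell)$. Assign $\ell$ to a covering path that contains the cut node, and group the leaves by path and label. Order each group by the depth of the cut, breaking ties arbitrarily.

For statement 2, walk down from the root, following the partial example where it is defined. At any other node add a literal, moving to a non-tall child if there is one. Before the last tall node of the walk, literals are added only at nodes with two tall children. The total is at most $(d-1)+(d+1)$. ∎

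A *selection* is a tuple $\lambda=(\lambda_1,\dots,\lambda_s)$ of leaves, one from each tree, such that $\alpha(\lambda)=\bigcup_i\alpha(\lambda_i)$ is consistent. Define $H(\lambda)$ and $t(\lambda)$ as the corresponding unions, so that $|t(\lambda)|\le r$. The *class* of $\lambda$ is the class forced by $\alpha(\lambda)$.

The *type* of $\lambda$ is the tuple of groups containing its leaves. It determines the class, and there are at most $(2d)^s\le2^r$ types. We write $\mu\le\lambda$ if the two selections have the same type and $\mu_i\le\lambda_i$ for all $i$. In that case $H(\mu)\subseteq H(\lambda)$.

The next lemma says that a least selection exists once conflicts between tails are excluded. Its proof is the propagation argument for min-closed constraints of Jeavons and Cooper [7]. Note that the example $x$ constrains only the tails.

**Lemma 6.** *Fix a type and an example $x$. If there are selections of this type whose tail is contained in $x$, then there is a least one. In polynomial time we can find it or report that none exists.*

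*Proof.* From each of the $s$ groups, discard the leaves whose tails are not contained in $x$. Then repeat the following step. If a group is empty, report that there is no such selection. Otherwise let $\lambda_i$ be the first remaining leaf of group $i$, and return $\lambda$ if $\alpha(\lambda)$ is consistent.

If it is inconsistent, it contains literals $p,\bar p$, named so that $p\notin x$. Then $p$ lies in no remaining tail, so $p\in H(\lambda_j)$ for some $j$. Also $\bar p\in\alpha(\lambda_i)$ for some $i$. Every remaining leaf of group $j$ has $p$ in its head. Thus no selection of remaining leaves uses $\lambda_i$, and we discard $\lambda_i$.

No leaf of a selection of the required kind is ever discarded. A returned selection is therefore below all of them. ∎

For a partial example $\kappa$, call a selection *$\kappa$-admissible* if its tail does not conflict with $\kappa$. Call it *$\kappa$-minimal* if it is minimal under $\le$ among the $\kappa$-admissible selections. Let

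$$R_k=\{\lambda:\lambda\text{ is $\kappa$-minimal for some partial example $\kappa$ with }|\kappa|\le k\}.$$

This set plays the role of a representative family [10]. We bound its size by a volume argument of the kind used for set-pair inequalities [11], and compute it by derandomised random separation [8, 9].

**Theorem 7.** *The set $R_k$ has at most $2^{2r+k}$ elements and can be computed in time $2^{O(r+k\log r)}N^{O(1)}$. For every partial example $\kappa$ with $|\kappa|\le k$, the following hold.*

1. *If $\lambda$ is a selection and $\alpha(\lambda)$ does not conflict with $\kappa$, then there is $\mu\in R_k$ with $\mu\le\lambda$ such that $\alpha(\mu)$ does not conflict with $\kappa$.*
2. *$\kappa$ forces $c$ if and only if it conflicts with $\alpha(\mu)$ for every $\mu\in R_k$ of class $1-c$.*

*Proof.* For statement 1, note that $\lambda$ is $\kappa$-admissible, and choose a $\kappa$-minimal $\mu\le\lambda$. Its tail does not conflict with $\kappa$. Neither does its head, which is contained in $H(\lambda)$.

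For statement 2, $\kappa$ fails to force $c$ exactly when some selection $\lambda$ of class $1-c$ has $\alpha(\lambda)\cup\kappa$ consistent. By statement 1, such a selection can be chosen in $R_k$.

*Size.* For each $\lambda\in R_k$, choose $\kappa_\lambda$ witnessing its membership and put $W_\lambda=t(\lambda)\cup\kappa_\lambda$. This is a partial example with at most $r+k$ literals. We claim:

> (∗) For every example $x\supseteq W_\lambda$, the selection given by Lemma 6 for $x$ and the type of $\lambda$ is $\lambda$ itself.

Indeed, that selection $\mu$ exists and satisfies $\mu\le\lambda$. It is $\kappa_\lambda$-admissible, because $t(\mu)\cup\kappa_\lambda\subseteq x$. Minimality gives $\mu=\lambda$.

By (∗), the sets of examples $\{x:x\supseteq W_\lambda\}$ are disjoint for distinct $\lambda\in R_k$ of one type. Each contains at least a $2^{-(r+k)}$ fraction of all examples. So each of the at most $2^r$ types contributes at most $2^{r+k}$ selections.

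*Computation.* Take a universal set for $q=r+k$, and apply Lemma 6 to each of its examples and each type. Let $Q$ be the set of selections obtained. By (∗), $R_k\subseteq Q$.

A selection $\lambda\in Q$ belongs to $R_k$ if and only if some partial example $\kappa$ of size at most $k$ does not conflict with $t(\lambda)$, but conflicts with $t(\mu)$ for every $\mu\in Q$ with $\mu<\lambda$. Necessity is immediate. For sufficiency, if $\lambda$ were not $\kappa$-minimal, there would be a $\kappa$-minimal $\mu<\lambda$, and it would lie in $R_k\subseteq Q$.

We test the condition by branching. Starting from $\kappa=\emptyset$, pick such a tail $t(\mu)$ that does not yet conflict with $\kappa$, and add the complement of one of its literals. Abandon a branch when $\kappa\cup t(\lambda)$ becomes inconsistent. The search tree has depth at most $k$ and at most $r$ children per node. ∎

### 5.2 Ensembles of Bounded Comb Number

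We keep the assumptions and notation of Section 5.1.

**Theorem 8.** *For $s$ trees of comb number at most $d$, all four problems $\mathcal P_\subseteq$ can be solved in time $2^{O(sd)}N^{O(1)}$.*

*Proof.* To test whether a partial example $\tau$ of any size forces $c$, restrict all trees by $\tau$ and reduce them. The comb number does not increase. Then compute $R_0$ for the new ensemble and apply Theorem 7(2) with $\kappa=\emptyset$. This lets us recognise all four types of explanation.

For a local problem, start with $F$. If $F$ is not an explanation, none exists. For gAXp, start with $\alpha(\mu)$ for some $\mu\in R_0$ of class $c$. If there is no such $\mu$, no example has class $c$.

Now try to delete the elements one at a time, keeping each deletion that leaves an explanation. Within the starting set, supersets of explanations are explanations, so the result is subset-minimal. ∎

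**Theorem 9.** *For $s$ trees of comb number at most $d$, in time $2^{2^{O(sd+k)}}N^{O(1)}$ we can find a smallest lAXp, or report that none has size at most $k$. The same holds for gAXp.*

*Proof.* Let $c$ be the class to be forced, and let $R$ consist of the selections of class $1-c$ in $R_k$. By Theorem 7(2), it suffices to find a smallest partial example that conflicts with $\alpha(\mu)$ for every $\mu\in R$, and to compare its size with $k$. For lAXp, only literals of the given example may be used.

Process the features in turn. For each $R'\subseteq R$, store a smallest partial example on the processed features that conflicts with exactly the selections in $R'$, if one exists. A new feature is either left unassigned or given a permitted value. The table has $2^{|R|}$ entries, each with at most three successors. ∎

For global explanations we can remove the parameter $k$. The reason is that all but a bounded part of an optimum is an intersection of a few heads.

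**Lemma 10.** *Let $\tau$ be a smallest partial example forcing $c$. There is a non-empty set $X\subseteq R_0$ with $|X|\le r+1$ such that $\rho=\bigcap_{\mu\in X}H(\mu)$ satisfies*

$$\rho\subseteq\tau\qquad\text{and}\qquad|\tau\setminus\rho|\le(r+1)(2r+1).$$

*Proof.* Let $\sigma\supseteq\tau$ be a partial example with $|\sigma|\le|\tau|+1$. Apply Lemma 5(2) to each tree in turn. This gives a partial example $\sigma'\supseteq\sigma$ with $|\sigma'|\le|\sigma|+r$ that contains $\alpha(\lambda)$ for some selection $\lambda$. Since $\tau\subseteq\sigma'$, this selection has class $c$.

Theorem 7(1), with $\kappa=\emptyset$, gives $\mu_\sigma\in R_0$ of class $c$ with $H(\mu_\sigma)\subseteq\sigma'$. The set $\alpha(\mu_\sigma)$ forces $c$, so the optimality of $\tau$ gives $|\tau|\le|H(\mu_\sigma)|+r$. Therefore

$$
|\tau\setminus H(\mu_\sigma)|\le|\sigma'|-|H(\mu_\sigma)|\le2r+1. \tag{2}
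$$

First take $\sigma=\tau$ and put $P=H(\mu_\tau)\setminus\tau$. Then $P\subseteq\sigma'\setminus\tau$, so $|P|\le r$.

For each $p\in P$, the set $\sigma_p=\tau\cup\{\bar p\}$ is consistent, because $p\notin\tau$. The head of $\mu_{\sigma_p}$ lies in a partial example containing $\bar p$, so it omits $p$.

Let $X=\{\mu_\tau\}\cup\{\mu_{\sigma_p}:p\in P\}$. Then $\rho\subseteq H(\mu_\tau)\setminus P\subseteq\tau$. Summing (2) over $X$ bounds $|\tau\setminus\rho|$. ∎

**Theorem 11.** *For $s$ trees of comb number at most $d$, the problems $\mathrm{gAXp}_\Vert$ and $\mathrm{gCXp}_\Vert$ can be solved in time $2^{2^{O(s^2d^2)}}N^{O(1)}$, whatever the explanation size.*

*Proof.* Enumerate the non-empty sets $X\subseteq R_0$ of size at most $r+1$. For each, form $\rho$ as in Lemma 10 and restrict the ensemble by $\rho$. Apply Theorem 9 on the remaining features with size bound $(r+1)(2r+1)$. If it returns $\tau'$, record $\rho\cup\tau'$.

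Every recorded set forces $c$. By Lemma 10, if an explanation exists, one of the recorded sets has minimum size. ∎

### 5.3 Ensembles of Bounded Cherry or Zigzag Number

Fix an order $f_1,\dots,f_n$ of the features. The *width* of a DT $T$ is the maximum, over $j$, of the number of distinct functions $T|\tau$ with $\tau$ assigning exactly $f_1,\dots,f_j$. The tractability in the next lemma is stated for ordered ensembles of binary decision diagrams in [2, Corollary 21]. We include a direct proof.

**Lemma 12.** *If all $s$ trees have width at most $w$ in a given order, then $\mathrm{lAXp}_\Vert$ and $\mathrm{lCXp}_\Vert$ can be solved in time $2^{O(w^s)}N^{O(1)}$.*

*Proof.* Two DTs compute the same function exactly when the paths to any two differently labelled leaves, one from each tree, conflict. This can be checked in polynomial time. We can therefore build, layer by layer, a graph whose $j$-th layer consists of the tuples of functions $(T_1|\tau,\dots,T_s|\tau)$ with $\tau$ assigning $f_1,\dots,f_j$. Each layer has at most $w^s$ nodes. A node has one successor for each value of the next feature, and each node of the last layer has a class.

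A smallest lCXp for $e$ corresponds to a path to the opposite class that disagrees with $e$ on as few arcs as possible.

For lAXp, use subsets of a layer as states, beginning with the initial node. Including the next feature in the explanation costs one and moves to the set of successors under its value in $e$. Omitting it costs nothing and moves to the set of all successors. We seek a cheapest path to a subset of the last layer in which every node has the class of $e$. ∎

**Theorem 13.** *$\mathrm{lAXp}_\Vert$ and $\mathrm{lCXp}_\Vert$ are fixed-parameter tractable in ens_size + zz. On ordered ensembles, they are fixed-parameter tractable in ens_size + ch.*

*Proof.* By Lemma 12, it suffices to bound the width of a reduced non-constant tree $T$. Let $h$ be its cherry number and $z$ its zigzag number.

For an ordered ensemble, use a common order, which can be found by topological sorting. After $f_1,\dots,f_j$ are assigned, the restriction of $T$ is a leaf or the subtree at the first node reached that tests a later feature. Such nodes form an antichain of mixed nodes. The width is thus at most $h+2$.

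In the general case, use any order. At most $h$ nodes of $T$ have two leaf children, and at most $h-1$ have two inner children. Call the nodes of these two kinds *special*. Every other inner node has exactly one leaf child. These other nodes form at most $2h-1$ maximal downward paths, because each such path ends directly above a different special node.

Cut each path into maximal *runs* whose leaf children have the same label. A path with $b$ runs yields an alternating caterpillar with $b$ leaves as a minor, so $b\le z+1$. By (1), the number of runs and special nodes is at most $m=2^{z+1}(z+2)$.

Associate with each run the set of literals needed to pass through it without entering a leaf. Associate with each special node the singleton of one of its two literals. The output of $T$ on an example is determined by which of these sets the example contains. Hence, for fixed $j$, the function $T|\tau$ is determined by which of the sets conflict with $\tau$. The width is at most $2^m$. ∎

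## 6 Hardness Results

### 6.1 Unavoidable Shapes

The next lemma reduces hardness for all minor-closed classes to hardness for a few explicit families.

**Lemma 14.** *Let $\mathcal C$ be minor-closed.*

1. *If zz is unbounded on $\mathcal C$, then $\mathcal C$ contains every caterpillar.*
2. *If ch is unbounded on $\mathcal C$, then $\mathcal C$ contains every $Y_n$.*
3. *If cb is unbounded on $\mathcal C$, then for some $c$ it contains every $K^c_n$.*

*Proof.* Every caterpillar with $n$ leaves is a minor of $Z_{2n}$, which gives statement 1. The others follow from Lemma 1. For statement 3, one value of $c$ occurs for infinitely many $n$, and $K^c_n\preceq K^c_{n+1}$. ∎

In each case, $\mathcal C$ contains both single leaves. The *conjunction* of $m$ trees is the ensemble obtained by adding $m-1$ trees that consist of a 0-leaf. It outputs 1 exactly when all $m$ trees do.

We write $\langle f_1\mapsto T_1,\dots,f_m\mapsto T_m\rangle$ for the DT that tests $f_1,f_2,\dots$ until it finds some $f_i=1$, and then continues with $T_i$. If it finds none, it outputs 0. Its shape is $[S_1,\dots,S_m,0]$, where $S_i$ is the shape of $T_i$.

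The *support* of an example is the set of features it sets to 1. If $e_0$ has class 0, the definitions give:

- **(C)** $e_0$ has an lCXp of size at most $k$ if and only if some positive example has support of size at most $k$.
- **(A)** A set is an lAXp for $e_0$ if and only if it meets the support of every positive example.

### 6.2 Unbounded Comb Number

As in [1, Lemma 19], we derive hardness from the problem of deciding whether a model is constant.

**Theorem 15.** *Let $\mathcal C$ be minor-closed with unbounded comb number. On ordered $\mathcal C$-ensembles, parameterized by ens_size:*

- *$\mathrm{lCXp}_\subseteq$ is W[1]-hard;*
- *for $\mathcal P\in\{\mathrm{lAXp},\mathrm{gAXp},\mathrm{gCXp}\}$, both $\mathcal P_\subseteq$ and $\mathcal P_\Vert$ are co-W[1]-hard, the latter even with xp_size equal to 0.*

*Proof.* Flipping all leaf labels of an odd ensemble flips its output. By Lemma 14, we may thus assume that $\mathcal C$ contains every $K^1_n$.

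Given an instance of MCC, take features $x_v,y_v$ for each vertex $v$. Fix an order in which all $y$-features precede all $x$-features. Let $C_v$ be the DT that checks, in this order, the conjunction of $(x_v=1)$ and all $(x_u=0)$ with $u\ne v$ not adjacent to $v$. For each colour $i$, put

$$T_i=\langle y_v\mapsto C_v: v\in V_i\rangle,$$

again following the order. Its shape is a minor of $K^1_n$ for large $n$. Let $\mathcal E$ be the conjunction of $T_1,\dots,T_k$. It is an ordered $\mathcal C$-ensemble with $2k-1$ trees, and $\mathcal E(e_0)=0$.

A positive example satisfies $C_{v_i}$ for some $v_i\in V_i$, for every $i$. As $x_{v_j}=1$ for all $j$, these vertices are pairwise adjacent. Conversely, setting $x_v=y_v=1$ exactly on the vertices of a $k$-clique gives a positive example.

Hence there is no $k$-clique if and only if $\mathcal E$ is constantly 0. This holds exactly when $e_0$ has no lCXp. It also holds exactly when the empty set is an lAXp for $e_0$, and likewise a gAXp for 0 or a gCXp for 1. When the empty set is an explanation, it is the only subset-minimal one. ∎

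The exponent in Theorem 8 is also optimal up to a constant factor under ETH.

**Proposition 16.** *Assuming ETH, there is $\varepsilon>0$ such that, for every fixed $d\ge3$, none of the problems $\mathcal P_\subseteq$ can be solved in time $2^{\varepsilon sd}N^{O(1)}$ on ordered ensembles of $s$ trees of comb number at most $d$.*

*Proof.* Take a 3-CNF formula with $m$ clauses. We may assume that $e_0$ does not satisfy it. Split the clauses into $\lceil m/q\rceil$ groups of size at most $q=\lfloor d/3\rfloor\ge d/5$. Evaluate each group by a complete DT on its at most $d$ variables, using a common order. These trees have depth at most $d$, and hence comb number at most $d$.

Their conjunction satisfies $sd\le10m+d$ and is non-constant exactly when the formula is satisfiable. As in Theorem 15, each problem $\mathcal P_\subseteq$ detects this. So $\varepsilon=\delta/10$ suffices. ∎

### 6.3 Unbounded Cherry Number

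Let $D_f$ be the DT of shape $[0,1]$ that outputs the value of $f$. For an instance of MCC, let $E_{ij}$ be the set of edges between $V_i$ and $V_j$.

**Theorem 17.** *Let $\mathcal C$ be minor-closed with unbounded cherry number. On ordered $\mathcal C$-ensembles:*

1. *$\mathrm{lAXp}_\Vert$ is NP-hard for three trees;*
2. *$\mathrm{lCXp}_\Vert$ is W[1]-hard in ens_size + xp_size.*

*Proof.* Every tree below has a shape that is a minor of some $Y_n$, and so belongs to $\mathcal C$ by Lemma 14.

For statement 1, we reduce from Vertex Cover. Obtain $G'$ from $G$ by replacing each edge $a=uv$ with a path $u,p_a,q_a,v$. The vertex cover number grows by $|E(G)|$. Use the vertices of $G'$ as features, ordering the $p_a$ first, then the $q_a$, then the original vertices. The ensemble consists of a 1-leaf and two trees, whose entries follow this order:

- $T_1$ has the entries $p_a\mapsto D_u$ and $q_a\mapsto D_v$ for all edges $a=uv$;
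- $T_2$ has the entries $p_a\mapsto D_{q_a}$ for all edges $a$.

The ensemble is ordered and computes $T_1\vee T_2$. The support of every positive example contains an edge of $G'$. Conversely, every example whose support is an edge of $G'$ is positive. By (A), the lAXps for $e_0$ are exactly the vertex covers of $G'$.

For statement 2, we reduce from MCC. Take a feature $y_a$ for each edge and $x_v$ for each vertex, ordering the edge features first. For each ordered pair $i\ne j$, let $T_{ij}$ have, in this order, the entries $y_a\mapsto D_{x_v}$, where $a\in E_{ij}$ and $v$ is the end of $a$ in $V_i$. Form the conjunction of these trees and put $k'=k+\binom k2$.

The support of a positive example contains an edge feature from every $E_{ij}$ and a vertex feature from every $V_i$. If it has size at most $k'$, it contains exactly one of each. The tree $T_{ij}$ then accepts exactly when the chosen edge of $E_{ij}$ is incident with the chosen vertex of $V_i$. So a positive example with support of size at most $k'$ exists if and only if there is a $k$-clique. Now apply (C). ∎

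### 6.4 Unbounded Zigzag Number

Ordered ensembles of caterpillars are tractable by Theorem 13, so the reductions must now encode the instance in the differences between the feature orders.

A *4-track layout* of a graph partitions its vertices into four totally ordered independent sets, called *tracks*, so that no two edges cross. Edges $xy'$ and $x'y$ *cross* if $x<x'$ in one track and $y<y'$ in another. Dujmović and Wood [12] showed that every graph has a subdivision with such a layout. We also need to control parity, so we give a direct construction.

**Lemma 18.** *Given a graph $G$, we can construct in polynomial time a subdivision $G'$, with an even number of new vertices on each edge, and a 4-track layout of $G'$.*

*Proof.* Number the edges with distinct $b$-bit integers, where $b\ge1$ is logarithmic in the size of $G$. A *half-edge* is a pair $h=(z,a)$ with $z$ an end of the edge $a$. Fix an order of $V(G)$, and let $<_1$ sort the half-edges by their vertex.

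For $j=1,\dots,b$, obtain $<_{j+1}$ from $<_j$ by moving to the front the half-edges whose edge number has $j$-th least significant bit 0, keeping the order within each of the two parts. This is radix sort, so $<_{b+1}$ sorts the half-edges by edge number.

For each half-edge $h=(z,a)$, create a path

$$z,\ u_h^1,v_h^1,w_h^1,\ \dots,\ u_h^b,v_h^b,w_h^b,\ u_h^{b+1},v_h^{b+1}.$$

Replace each edge by the paths of its two half-edges $h,h'$ and the edge $v_h^{b+1}v_{h'}^{b+1}$. Each edge receives $2(3b+2)$ new vertices. The tracks are as follows.

- Track 1 contains all $u_h^j$, sorted by $j$ and then by $<_j$.
- Tracks 2 and 3 contain the $v_h^j$, each sorted by $j$ and then by $<_j$. For $j\le b$, the vertex goes to track 2 if the $j$-th bit of its edge number is 0, and to track 3 otherwise. For $j=b+1$, the two half-edges of each edge use different tracks.
- Track 4 contains $V(G)$ in its order, followed by all $w_h^j$, sorted by $j$ and then by $<_{j+1}$.

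Treat $V(G)$ as level 0 and superscripts as levels. Edges between two given tracks that belong to different levels do not cross, since every track is sorted by level. Within a level we check each kind of edge.

- The edges $zu_h^1$ do not cross, because $<_1$ sorts by vertex.
- The edges $u_h^jv_h^j$ are ordered by $<_j$ at both ends, and the edges $w_h^ju_h^{j+1}$ by $<_{j+1}$.
- The edges $v_h^jw_h^j$ leaving the same track do not cross, because $<_j$ and $<_{j+1}$ agree on half-edges with the same $j$-th bit.
- The edges $v_h^{b+1}v_{h'}^{b+1}$ are ordered by edge number at both ends. ∎

**Theorem 19.** *Let $\mathcal C$ be minor-closed with unbounded zigzag number. On $\mathcal C$-ensembles:*

1. *$\mathrm{lAXp}_\Vert$ is NP-hard for five trees;*
2. *$\mathrm{lCXp}_\Vert$ is W[1]-hard in ens_size + xp_size.*

*Proof.* By Lemma 14, we may use arbitrary caterpillars.

For statement 1, Lemma 18 and the subdivision fact show that Vertex Cover is NP-hard on graphs $G'$ given with a 4-track layout $X_1,\dots,X_4$. Use the vertices as features. Construct a caterpillar $L_i$ by listing the entries $x\mapsto1$ for $x\in X_i$ in track order. For each $y\notin X_i$, insert $y\mapsto0$ after the last neighbour of $y$ in $X_i$ and before the next vertex of $X_i$. If $y$ has no neighbour in $X_i$, insert its entry at the beginning. Thus, for $x\in X_i$ and $y\notin X_i$,

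$$
x\text{ precedes }y\text{ in }L_i\iff y\text{ has a neighbour }x'\ge x\text{ in }X_i. \tag{3}
$$

The ensemble consists of $L_1,\dots,L_4$ and a 1-leaf. It outputs 1 exactly when at least two of the $L_i$ do.

Let $xy$ be an edge with $x\in X_i$ and $y\in X_j$. By (3), both $L_i$ and $L_j$ accept the example with support $\{x,y\}$.

Conversely, suppose that $L_i$ and $L_j$ accept an example, where $i\ne j$. Let $x\in X_i$ and $y\in X_j$ be the first features of value 1 in the two lists. Then $x$ precedes $y$ in $L_i$, and $y$ precedes $x$ in $L_j$. By (3), there are edges $x'y$ and $xy'$ with $x'\ge x$ in $X_i$ and $y'\ge y$ in $X_j$. They do not cross, so $x'=x$ or $y'=y$. Hence $xy$ is an edge contained in the support. By (A), the lAXps for $e_0$ are exactly the vertex covers of $G'$.

For statement 2, we reduce from MCC, with features $x_v,y_a$ and bound $k'$ as in Theorem 17. Order each $V_i$ and take the caterpillar $\langle x_v\mapsto1:v\in V_i\rangle$.

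For each ordered pair $i\ne j$, construct $L^+_{ij}$ by running through $V_i$ in increasing order. At vertex $v$, append $y_a\mapsto1$ for every $a\in E_{ij}$ incident with $v$, and then append $x_v\mapsto0$. Construct $L^-_{ij}$ in the same way, running through $V_i$ in decreasing order. Form the conjunction of all these $k+2k(k-1)$ caterpillars.

As before, a positive example with support of size at most $k'$ chooses exactly one vertex $v_i$ from each $V_i$ and exactly one edge from each $E_{ij}$. For any such choice, let $u$ be the end in $V_i$ of the edge chosen from $E_{ij}$. Then $L^+_{ij}$ accepts exactly when $u\le v_i$, and $L^-_{ij}$ accepts exactly when $u\ge v_i$. All the caterpillars therefore accept exactly when the chosen vertices and edges form a $k$-clique. Now apply (C). ∎

This completes the proof of Theorem 2.

## 7 Conclusion

The minority-leaf parameter of [1] can be weakened to the zigzag number for all eight explanation problems, to the cherry number for ordered ensembles, and to the comb number for the problems in the first three rows of Table 1. Unless FPT = W[1], no parameter of shapes that does not increase under minors goes further.

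Several questions remain. We do not know whether minimum local abductive explanations are NP-hard for three caterpillars. We have shown the running time for subset-minimal explanations to be optimal under ETH, up to a constant factor in the exponent, but have not proved matching bounds for Theorems 9, 11 and 13. It would also be interesting to obtain a similar classification for decision sets and for decision lists with longer terms.

## References

[1] S. Ordyniak, G. Paesani, M. Rychlicki, S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis (Part I). arXiv:2511.03545, 2025.

[2] S. Ordyniak, G. Paesani, M. Rychlicki, S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. KR 2024. Numbering as in arXiv:2407.15780.

[3] P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. NeurIPS 2020.

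[4] S. Bassan, G. Amir, M. Zehavi, G. Katz. What makes an ensemble (un) interpretable? ICML 2025. arXiv:2506.08216.

[5] Y. Izza, J. Marques-Silva. On explaining random forests with SAT. IJCAI 2021.

[6] D. Amadori, M. Baldi, P. Sala, E. M. S. Tosato, N. Zerman. Enumerating the maximal reasons of tree ensembles: complexity and an anytime tableau. arXiv:2612.50564, 2026.

[7] P. Jeavons, M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence* 79, 1995.

[8] L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. IWPEC 2006.

[9] M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

[10] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 1985.

[11] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics* 3, 1987.

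[12] V. Dujmović, D. R. Wood. Stacks, queues and tracks: layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science* 7:155–202, 2005.

[13] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15, 1974.

[14] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
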